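\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\re}{Re}

\title{\bf A Mean-Square Stability Result for Negative Imaginary
Feedback Systems with Poles at the Origin and Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the positive feedback interconnection of a strictly proper
negative imaginary (NI) plant, which may have single or double poles
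at the origin, and a strictly NI controller $G_2$, when multiplicative
white noise acts at the plant input. The noise intensity is bounded,
relative to the damping supplied by the controller, by a matrix
$S\geq0$. We prove that the loop is mean-square stable whenever the DC
gain condition of NI theory holds with $G_2(0)+S$ in place of
$G_2(0)$. For stability against all such noises, this condition is
also necessary for each lossless plant, and $G_2(0)+S<0$ is necessary
and sufficient for the whole plant class. When $G_2(0)<0$, two more
results are obtained for NI plants with relative degree at least two
and a given bound on the high-frequency gain. The exact worst-case
margin for frequency-weighted noise, over plants of all orders, is
given by a finite-dimensional problem. Also, a common positive margin
against actuator fading exists if and only if the controller is
strongly strictly NI. An example illustrates the results.
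\end{abstract}

\section{Introduction}

A flexible structure with collocated force actuators and position
sensors has a negative imaginary (NI) transfer function matrix,
whatever the number, frequencies and damping of its modes
\cite{petersen2010}. Since these data are seldom known accurately,
stability tests which do not use them are of particular value.

The first general test of this kind is due to Lanzon and Petersen
\cite{lanzon2008}. Under assumptions on the gains at infinity, they
showed that a stable NI system $G_1$ in positive feedback with a
strictly negative imaginary (SNI) system $G_2$ is internally stable
exactly when $\lmax(G_1(0)G_2(0))<1$. Undamped modes were admitted in
\cite{xiong2010}. Mabrok, Kallapur, Petersen and Lanzon
\cite[Theorem 1]{mabrok2011} then allowed a strictly proper plant
$G_1(s)=C_1(sI-A_1)^{-1}B_1$ to have a simple pole at the origin. They
proved internal stability when $G_2(0)<0$ and $A_1+B_1G_2(0)C_1$ is
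nonsingular.

The deterministic NI--SNI problem has since been settled. Double poles
at the origin were included in \cite{mabrok2014}, and Lanzon and Chen
\cite[Theorem 24]{lanzon2017} found necessary and sufficient
conditions for every proper NI plant. Khong, Zhao and Lanzon
\cite[Theorem 3]{khong2023} showed that a stable controller stabilizes
all strictly proper NI plants if and only if it is SNI with
$G_2(0)<0$. There are also versions for distributed-parameter
\cite{khong2018} and nonlinear \cite{ghallab2018} systems.

None of these results allows a gain in the loop to fluctuate randomly,
as it does with a noisy amplifier or a fading channel. Mean-square
stability of a \emph{given} loop with multiplicative noise is decided
by an $H_2$ norm or a spectral radius
\cite{willems1971,elia2005,filo2018}, but such tests need the full
plant model. A perturbation argument based on the decay rate gives no
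common margin either, because that rate can be arbitrarily small over
the NI class.

In this paper, we show that the DC gain test survives multiplicative
noise. We keep the strictly proper plant and the SNI controller of
\cite{mabrok2011}, allow double poles at the origin, and add It\^o
noise at the plant input. The size of the noise relative to the
damping of the controller is described by a matrix $S\geq0$, which we
call its level. Theorem~\ref{th:main} shows that the loop is
mean-square stable if the deterministic test holds with $G_2(0)+S$ in
place of $G_2(0)$. For a lossless plant, some noise of level $S$
destabilizes the loop when this test fails. In particular, the
hypotheses of \cite{mabrok2011} give mean-square stability for every
level $S<-G_2(0)$, and this plant-independent bound cannot be
improved. The case $S=0$ is the known deterministic result
\cite{lanzon2017,khong2023}; to our knowledge, the statements with
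noise are new.

We also allow a rational frequency weight in the noise bound, assuming
relative degree at least two if the weight is unbounded. The resulting
test uses finitely many values and derivatives of the plant, and is
again exact for lossless plants (Theorem~\ref{th:weight}). For
$G_2(0)<0$ and a bound on the plant's high-frequency gain, we find the
worst case of this test over plants of all orders
(Theorem~\ref{th:class}) and characterize the controllers which have a
common margin against fading (Theorem~\ref{th:fading}).

The proofs rest on an integral identity for the closed loop. Its
simplest cases are relatives of Bode's resistance integral
\cite{bode1945}, of equipartition in lossless systems
\cite{brockett1978}, and of Langley's mass law \cite{langley2014}. The
use of right half plane interpolation data comes from broadband
matching and positive real interpolation \cite{youla1964,youla1967}.

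Section~\ref{sec:prelim} describes the model and proves the lemmas
that we need. Section~\ref{sec:main} contains the four theorems,
Section~\ref{sec:example} applies them to the controller of
\cite{mabrok2011} and to a second-order controller, and
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

This section defines the systems and the noise, and then bounds the
gain of the loop seen by the noise. Transfer function matrices are
real rational, proper and $m\times m$, and \emph{stable} means that
there is no pole in $\re s\geq0$. We write $\sym X=(X+X^T)/2$, $\rho$
for the spectral radius, $e_k$ for the standard basis vectors, and
\[
\av{\Phi}=\frac1{2\pi}\int_{-\infty}^{\infty}\Phi\,d\omega ,
\]
where transfer functions in $\Phi$ are evaluated at $s=j\omega$. If
$\Phi$ is stable and strictly proper and
$\Phi_1=\lim_{s\to\infty}s\Phi(s)$ is symmetric, then closing the
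contour in the right half plane gives
\begin{equation}\label{eq:area}
\av{\Phi+\Phi^*}=\Phi_1 .
\end{equation}

\begin{definition}[\cite{mabrok2014}]
We call $G$ \emph{NI} when
\begin{enumerate}
\item $G$ is analytic in $\re s>0$;
\item $j(G(j\omega)-G(j\omega)^*)\geq0$ at each $\omega>0$ where
$G(j\omega)$ is finite;
\item each pole $j\omega_0$ with $\omega_0>0$ is simple, and
$\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)$ is Hermitian and positive
semidefinite;
\item $\lim_{s\to0}s^2G(s)$ exists and is Hermitian and positive
semidefinite.
\end{enumerate}
An NI system is \emph{lossless} when equality holds in condition 2;
compare \cite{xiong2012}.
\end{definition}

\begin{definition}[\cite{lanzon2008,lanzon2011}]
For a stable $G_2$, put
$N(\omega)=j(G_2(j\omega)-G_2(j\omega)^*)/\omega$. We call $G_2$
\emph{SNI} when $N(\omega)>0$ for all $\omega>0$. It is
\emph{strongly strictly NI} (SSNI) when, in addition,
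$\lim_{\omega\to0}N(\omega)>0$ and
$\lim_{\omega\to\infty}\omega^2N(\omega)>0$.
\end{definition}

Throughout the paper, $G_1(s)=C_1(sI-A_1)^{-1}B_1$ is strictly proper
and NI, $G_2(s)=C_2(sI-A_2)^{-1}B_2+D_2$ is SNI, and both realizations
are minimal. The matrices $G_2(0)$ and $D_2$ are symmetric
\cite{lanzon2008}. Hence, with the stable and strictly proper function
\[
Z(s)=\frac{G_2(0)-G_2(s)}{s},
\]
we have $N(\omega)=Z(j\omega)+Z(j\omega)^*>0$ for all real
$\omega\neq0$. By the Poisson formula, $Z(s)+Z(s)^*>0$ for $\re s>0$
as well. The limits $N(0)$ and
$\lim_{\omega\to\infty}\omega^2N(\omega)=2\sym(C_2B_2)$ are real,
symmetric and positive semidefinite. In mechanical terms,
$N(\omega)/2$ is the damping coefficient of the controller at
frequency $\omega$.

\begin{lemma}[see also \cite{mabrok2011,lanzon2017}]\label{lem:ni}
There is a real matrix $P=P^T\geq0$ such that, for all complex $x,u$,
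\begin{equation}\label{eq:diss}
\re\,x^*P(A_1x+B_1u)\leq\re\,u^*C_1(A_1x+B_1u).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item If $A_1x+B_1u=0$, then $Px=C_1^Tu$.
\item The limit $R=\lim_{s\to0}G_1(s)(I+G_1(s))^{-1}$ exists, is
symmetric, and satisfies $0\leq R\leq I$.
\item If $C_1B_1=0$, then $B_1^TP=C_1A_1$, and the high-frequency gain
$H=\lim_{s\to\infty}s^2G_1(s)$ equals $B_1^TPB_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The NI conditions imply that $sG_1(s)$ is positive real. It has the
controllable realization $(A_1,B_1,C_1A_1,C_1B_1)$. Apply the positive
real lemma \cite{anderson1973} to the observable part and extend the
solution by zeros. This gives $P\geq0$ with
\[
M=\begin{bmatrix}PA_1+A_1^TP&PB_1-A_1^TC_1^T\\
B_1^TP-C_1A_1&-C_1B_1-B_1^TC_1^T\end{bmatrix}\leq0,
\]
which is \eqref{eq:diss}. If $C_1B_1=0$, the off-diagonal blocks of
$M$ must vanish, and statement 3 follows from $H=C_1A_1B_1$.

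If $A_1x+B_1u=0$, the quadratic form of $M$ vanishes at $(x,u)$, so
$M$ annihilates this vector. This reads $A_1^T(Px-C_1^Tu)=0$ and
$B_1^T(Px-C_1^Tu)=0$. Controllability gives statement 1.

Next, if $(A_1-B_1C_1)x=0$, statement 1 gives
$0\leq x^*Px=-|C_1x|^2$. Then $C_1x=0$ and $A_1x=0$, so $x=0$ by
observability. Thus $X=-(A_1-B_1C_1)^{-1}B_1$ is defined, and
$R=C_1X$. Since $A_1X+B_1(I-R)=0$, statement 1 gives
$R^T=X^TPX+R^TR$. Hence $R$ is symmetric and $R\geq R^2$, which proves
statement 2.
\end{proof}

The matrix $R$ is a normalized DC gain, obtained from the loop shift
used in \cite{lanzon2017}. It equals $I$ whenever $G_1(s)^{-1}\to0$ as
$s\to0$, for example when $\lim_{s\to0}s^2G_1(s)>0$.

The noise-free positive feedback loop has the state matrix and the
transfer function matrix
\[
\breve A=\begin{bmatrix}A_1+B_1D_2C_1&B_1C_2\\B_2C_1&A_2\end{bmatrix},
\qquad T=G_1(I-G_2G_1)^{-1}.
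\]
It is internally stable when $\breve A$ is Hurwitz. For symmetric $S$,
define
\[
\Delta(S)=I-R^{1/2}\bigl(I+G_2(0)+S\bigr)R^{1/2}.
\]
Taking a Schur complement and writing
$A_1+B_1G_2(0)C_1=(A_1-B_1C_1)+B_1(I+G_2(0))C_1$, we obtain
\begin{equation}\label{eq:det}
\det\breve A=\det A_2\,\det(A_1-B_1C_1)\,\det\Delta(0),
\end{equation}
where the first two factors are nonzero. Also,
$T=\hat G(I-(I+G_2)\hat G)^{-1}$ with $\hat G=G_1(I+G_1)^{-1}$. Hence,
if $\breve A$ is nonsingular, $T(0)$ is the symmetric matrix
\begin{equation}\label{eq:T0}
T(0)=R^{1/2}\Delta(0)^{-1}R^{1/2}.
\end{equation}

We now introduce the noise. Let $\xi_1,\dots,\xi_r$ be independent
standard Wiener processes and let $F_1,\dots,F_r$ be stable transfer
function matrices, where $r$ is arbitrary. We call the family $(F_k)$
a \emph{noise}, and consider the It\^o equation
\begin{equation}\label{eq:loop}
dx_1=A_1x_1\,dt+B_1\Bigl((G_2y)\,dt+\sum_{k}(F_ky)\,d\xi_k\Bigr),
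\qquad y=C_1x_1 .
\end{equation}
Here $G_2y$ and $F_ky$ are the outputs of minimal realizations driven
by $y$. Collecting all states in $x$ gives
$dx=\cA x\,dt+\sum_k\cB\cC_kx\,d\xi_k$, where
$\cC_k(sI-\cA)^{-1}\cB=F_kT$. The matrix $\cA$ is block triangular,
and is Hurwitz exactly when $\breve A$ is. The loop is
\emph{mean-square stable} if there are $\gamma,\epsilon>0$ with
$\mathbb E|x(t)|^2\leq\gamma e^{-\epsilon t}|x(0)|^2$ for all $x(0)$
and all $t\geq0$. The next criterion is known
\cite{willems1971,filo2018}; we prove the form that we use.

\begin{lemma}\label{lem:ms}
The loop \eqref{eq:loop} is mean-square stable if and only if
$\breve A$ is Hurwitz and $\rho(\cL)<1$, where $\cL$ is the
order-preserving map on real symmetric matrices given by
$\cL(X)=\sum_k\av{T^*F_k^*XF_kT}$.
\end{lemma}

\begin{proof}
By the stochastic Lyapunov theorem \cite{damm2004}, mean-square
stability is equivalent to the existence of $Q>0$ with
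\begin{equation}\label{eq:lyap}
\cA^TQ+Q\cA+\sum_k\cC_k^T\cB^TQ\cB\,\cC_k<0 .
\end{equation}
This forces $\cA$ to be Hurwitz, which we now assume. Put
$\cQ(E)=\int_0^\infty e^{\cA^Tt}Ee^{\cA t}dt$. Parseval's theorem
gives $\cL(X)=\cB^T\cQ(\sum_k\cC_k^TX\cC_k)\cB$.

If $\rho(\cL)<1$, then $X=\sum_{n\geq0}\cL^n(I)>0$ satisfies
$\cL(X)=X-I$. For small $\epsilon>0$, the matrix
$Q=\cQ(\sum_k\cC_k^TX\cC_k+\epsilon I)>0$ has $\cB^TQ\cB\leq X$, and
so satisfies \eqref{eq:lyap}.

Conversely, \eqref{eq:lyap} remains true when its sum is divided by
some $\theta\in(0,1)$. Applying $\cQ$ shows that $X_0=\cB^TQ\cB$
satisfies $\cL(X_0)\leq\theta X_0$. Since $Q>0$, each symmetric $X$
has $-\gamma X_0\leq\cL(X)\leq\gamma X_0$ for some $\gamma$. Hence
$\cL^n(X)\to0$, and $\rho(\cL)<1$.
\end{proof}

\begin{definition}\label{def:level}
A \emph{weight} is an even real rational function $w(\omega)\geq0$
with no real poles and with $w(\omega)=O(\omega^2)$ at infinity. Given
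a real matrix $S=S^T\geq0$, a noise has \emph{level $(S,w)$} if
$F_k=S^{1/2}\tilde F_k$ for stable $\tilde F_k$ satisfying
\[
\sum_k\tilde F_k(j\omega)^*\tilde F_k(j\omega)\leq w(\omega)N(\omega)
\qquad\text{for all real }\omega .
\]
\emph{Level $S$} means level $(S,1)$.
\end{definition}

This definition does not involve the plant. If $G_2$ is SSNI, then
$(1+\omega^2)N(\omega)\geq\delta I$ for some $\delta>0$. In that case,
every noise with strictly proper $F_k$ has level $\gamma I$ for some
$\gamma$; white fluctuations of the entries of $C_2$ are an example.
Similarly, every noise has level $(\gamma I,1+\omega^2)$ for some
$\gamma$.

Each weight can be written as
\begin{equation}\label{eq:w}
w(\omega)=\alpha+\beta\omega^2+\omega^2c^T(\omega^2I+\Lambda^2)^{-1}b,
\end{equation}
where $\alpha=w(0)\geq0$,
$\beta=\lim_{\omega\to\infty}w(\omega)/\omega^2\geq0$,
$b,c\in\mathbb R^q$, and $\Lambda\in\mathbb R^{q\times q}$ has its
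spectrum in $\re s>0$. We allow $q=0$. Indeed,
$(w-\alpha)/\omega^2-\beta$ is a strictly proper function of
$\omega^2$ with no pole in $[0,\infty)$. It has a minimal realization
$c^T(\omega^2I+E)^{-1}b$, and we take $\Lambda$ to be the principal
square root of $E$.

When $\breve A$ is Hurwitz, let $h$ be the impulse response of $T$ and
define
\begin{equation}\label{eq:Gamma}
\Gamma=\alpha T(0)+\beta H
+\sym\int_0^\infty h(t)\,\bigl(c^Te^{-\Lambda t}b\bigr)\,dt ,
\end{equation}
omitting $\beta H$ if $\beta=0$. The integral is a fixed linear
combination of values and derivatives of $T$ at the eigenvalues of
$\Lambda$. For instance, if the last term of \eqref{eq:w} is
$\sum_ia_i\omega^2/(\omega^2+z_i^2)$ with $\re z_i>0$, then the
integral is $\sum_ia_iT(z_i)$. The following lemma is the main tool of
the paper.

\begin{lemma}\label{lem:sum}
Suppose that $\breve A$ is Hurwitz, and that $\beta=0$ or $C_1B_1=0$.
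Then $\av{w\,T^*NT}\leq\Gamma$, with equality if $G_1$ is lossless.
\end{lemma}

\begin{proof}
Let $K=(I-G_2G_1)^{-1}$, so that $T=G_1K$ and $I=K-G_2T$. On the
imaginary axis, away from the poles of $G_1$,
\[
T-T^*=(K-G_2T)^*T-T^*(K-G_2T)=K^*(G_1-G_1^*)K+T^*(G_2-G_2^*)T .
\]
Hence $\Theta=j(T-T^*)/\omega$ satisfies $\Theta\geq T^*NT$ for
$\omega>0$, with equality if $G_1$ is lossless. Complex conjugation
gives the same for $\omega<0$. Since $w\geq0$, it remains to show that
$\av{w\Theta}=\Gamma$. We treat the three terms of \eqref{eq:w} in
turn.

First, $T(0)$ is symmetric, so \eqref{eq:area} with
$\Phi=(T(0)-T(s))/s$ gives $\av{\Theta}=T(0)$. Second, if $C_1B_1=0$,
then $s^2T(s)\to H=H^T$, so \eqref{eq:area} with $\Phi=sT(s)$ gives
$\av{\omega^2\Theta}=H$. Third, let
$\psi=c^T(\omega^2I+\Lambda^2)^{-1}b$ and
$g(s)=c^T(sI+\Lambda)^{-1}b$. Then
\[
\omega^2\psi\Theta=j\omega\psi T+(j\omega\psi T)^*,\qquad
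2j\omega\psi=g(-j\omega)-g(j\omega).
\]
Now $\av{g(j\omega)T}=0$, because $gT$ is stable and $O(s^{-2})$. By
Parseval's theorem, $\av{g(-j\omega)T}$ is the integral in
\eqref{eq:Gamma}. Thus $\av{\omega^2\psi\Theta}$ is the symmetric part
of that integral.
\end{proof}

\begin{lemma}\label{lem:rho}
Under the assumptions of Lemma~\ref{lem:sum}, every noise of level
$(S,w)$ satisfies $\rho(\cL)\leq\lmax(S\Gamma)$. If $G_1$ is lossless,
equality holds for some noise of this level.
\end{lemma}

\begin{proof}
Let $\lambda=\lmax(S\Gamma)$, so that
$0\leq S^{1/2}\Gamma S^{1/2}\leq\lambda I$. If $X\geq0$ and
$S^{1/2}XS^{1/2}\leq\gamma I$, then Definition~\ref{def:level} and
Lemma~\ref{lem:sum} give $0\leq\cL(X)\leq\gamma\Gamma$. By induction,
$0\leq\cL^{n+1}(I)\leq\|S\|\lambda^{n}\Gamma$. Since $\cL$ preserves
order, $\rho(\cL)\leq\lambda$.

Now let $G_1$ be lossless. The rational function $wN$ is bounded and
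positive semidefinite, so it has a stable real spectral factor $W$
with $W^*W=wN$ \cite{anderson1973}. Choose a real unit vector $p$ such
that $v=S^{1/2}p$ satisfies $v^T\Gamma v=\lambda$. The noise
$F_k=ve_k^TW$, $k=1,\dots,m$, has level $(S,w)$. For this noise,
Lemma~\ref{lem:sum} gives $\cL(X)=(v^TXv)\Gamma$, which has spectral
radius $\lambda$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the extension of \cite[Theorem 1]{mabrok2011}. The only
information that it needs about the NI plant is the matrix $R$.

\begin{theorem}\label{th:main}
Let $G_1$ be strictly proper and NI, let $G_2$ be SNI, and let
$S=S^T\geq0$. Consider the condition
\begin{equation}\label{eq:cond}
\lmax\bigl(R\,(I+G_2(0)+S)\bigr)<1 .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:cond} holds, then the loop \eqref{eq:loop} is
mean-square stable for every noise of level $S$.
\item If $G_1$ is lossless, or if $S=0$, then \eqref{eq:cond} is also
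necessary for this conclusion.
\item The loop is mean-square stable for every strictly proper NI
plant and every noise of level $S$ if and only if $G_2(0)+S<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond} is equivalent to $\Delta(S)>0$. We first
show that $\breve A$ is Hurwitz if and only if $\Delta(0)>0$.

Let $(x_1,x_2)$ be an eigenvector of $\breve A$ for an eigenvalue
$s\neq0$ with $\re s\geq0$. Put $y=C_1x_1$ and $u=G_2(s)y$. Then
$x_2=(sI-A_2)^{-1}B_2y$ and $sx_1=A_1x_1+B_1u$. Observability shows
that $y\neq0$. From \eqref{eq:diss},
\[
0\leq(\re s)\,x_1^*Px_1\leq\re(\bar s\,y^*u)
=(\re s)\,y^*G_2(0)y-|s|^2\re\,y^*Z(s)y<(\re s)\,y^*G_2(0)y .
\]
This is impossible if $\re s=0$, and it is also impossible if
$G_2(0)<0$.

Suppose that $\Delta(0)>0$, and replace $G_2$ by the SNI system
$G_2-\theta I$ with $\theta\geq0$. Then $\Delta(0)$ becomes
$\Delta(0)+\theta R>0$. By \eqref{eq:det} and the preceding paragraph,
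$\breve A$ has no imaginary axis eigenvalue for any $\theta\geq0$, and
it is Hurwitz for large $\theta$. By continuity, it is Hurwitz at
$\theta=0$.

Conversely, suppose that $\breve A$ is Hurwitz. Then $\Delta(0)$ is
nonsingular, and Lemma~\ref{lem:sum} with $w=1$ gives $T(0)\geq0$. The
matrix $\Delta(0)$ is the identity on $\ker R$ and leaves the range of
$R$ invariant. By \eqref{eq:T0}, its inverse is positive semidefinite
on that range. Hence $\Delta(0)>0$.

We now include the noise. Since $\Delta(S)=\Delta(0)-R^{1/2}SR^{1/2}$,
we have $\Delta(S)>0$ exactly when $\Delta(0)>0$ and
$\lmax(\Delta(0)^{-1}R^{1/2}SR^{1/2})<1$. In view of \eqref{eq:T0},
\[
\eqref{eq:cond}\quad\Longleftrightarrow\quad
\breve A\text{ is Hurwitz and }\lmax(S\,T(0))<1 .
\]
For $w=1$ we have $\Gamma=T(0)$. Statements 1 and 2 therefore follow
from Lemmas~\ref{lem:ms} and~\ref{lem:rho}.

Finally, if $G_2(0)+S<0$, then
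\begin{equation}\label{eq:split}
\Delta(S)=(I-R)+R^{1/2}\bigl(-G_2(0)-S\bigr)R^{1/2}
\end{equation}
is a sum of two positive semidefinite matrices with no common null
vector. Thus \eqref{eq:cond} holds for every plant. The lossless plant
$I/s^2$ has $R=I$, so statement 2 shows that $G_2(0)+S<0$ is
necessary. This proves statement 3.
\end{proof}

\begin{remark}
If $G_1$ has no pole at the origin, then $I-R=(I+G_1(0))^{-1}>0$. A
congruence of \eqref{eq:split} by $(I-R)^{-1/2}$ turns \eqref{eq:cond}
into
\[
\lmax\bigl(G_1(0)(G_2(0)+S)\bigr)<1 .
\]
For $S=0$, condition \eqref{eq:cond} is the strictly proper case of
\cite[Theorem 24]{lanzon2017}, and statement 3 is contained in
\cite[Theorem 3]{khong2023}. As in those papers, the nonsingularity
assumption of \cite{mabrok2011} is not needed.
\end{remark}

\begin{remark}
The threshold $-G_2(0)$ is also sharp for the simple poles considered
in \cite{mabrok2011}. Suppose that $G_2(0)<0$ and that $G_2(0)+S$ has
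a positive eigenvalue. For $G_1=I/s^2$, Lemma~\ref{lem:rho} gives a
noise with $\rho(\cL)=\lmax(-SG_2(0)^{-1})>1$. The map $\cL$ depends
continuously on the matrices of an internally stable loop. Hence the
same noise destabilizes the NI plant $I/(s(s+\epsilon))$ for small
$\epsilon>0$.
\end{remark}

A constant weight is conservative when the spectrum of the noise
filters differs much from $N$, and it excludes filters with direct
feedthrough. The next result deals with both points. The amount of
plant data that it uses depends on the weight and not on the plant
order.

\begin{theorem}\label{th:weight}
Let $G_1$ be strictly proper and NI, let $G_2$ be SNI, and let $w$ be
a weight. Suppose that $\beta=0$ or $C_1B_1=0$. Then the loop is
mean-square stable for every noise of level $(S,w)$ if
\begin{equation}\label{eq:condw}
\lmax\bigl(R(I+G_2(0))\bigr)<1\quad\text{and}\quad\lmax(S\Gamma)<1 .
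\end{equation}
If $G_1$ is lossless, then \eqref{eq:condw} is also necessary. If
$G_1$ is lossless and $m=1$, then \eqref{eq:condw} is necessary and
sufficient for each individual noise with $\sum_k|F_k|^2=SwN$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, the first inequality says that $\breve A$ is
Hurwitz. The first two claims then follow from Lemmas~\ref{lem:ms}
and~\ref{lem:rho}. In the last case, $\cL$ is multiplication by
$S\av{wN|T|^2}$, which equals $S\Gamma$ by Lemma~\ref{lem:sum}.
\end{proof}

If $m=1$ and $G_2$ is SSNI, then $w=\sum_k|F_k|^2/N$ is a weight for
every noise. Thus Theorem~\ref{th:weight} decides the stability of
every such loop whose plant is lossless with $C_1B_1=0$.

Next, we find the worst case of \eqref{eq:condw} over plants of all
orders. Let $\cN_\infty$ be the set of all strictly proper NI plants.
For $0<\mu<\infty$, let $\cN_\mu$ consist of those with $C_1B_1=0$ and
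$H\leq\mu I$. For a mechanical plant, this is a lower bound on the
mass seen by the actuators.

We need notation for responses to exponential inputs. Let $\Phi$ be
analytic in $\re s>0$, let $\phi$ be the impulse response of its
strictly proper part, and let $U\in\mathbb R^{m\times q}$. Put
\[
\Phi[U]=\Phi(\infty)U+\int_0^\infty\phi(t)Ue^{-\Lambda t}dt .
\]
The response of $\Phi$ to the input $Ue^{\Lambda t}\eta$, applied from
$t=-\infty$, is $\Phi[U]e^{\Lambda t}\eta$. Consequently,
$(\Phi\Psi)[U]=\Phi[\Psi[U]]$. If $(A,B,C,D)$ realizes $\Phi$ and $A$
has no eigenvalue in $\re s>0$, then $\Phi[U]=CX+DU$, where $X$ is the
unique solution of $X\Lambda=AX+BU$.

Given $v\in\mathbb R^m$ and $Y\in\mathbb R^{m\times q}$, define $U$,
$V$ and $\Pi=\Pi^T$ by
\begin{equation}\label{eq:pick}
U=vc^T+G_2[Y],\qquad V=Y\Lambda,\qquad
\Lambda^T\Pi+\Pi\Lambda=U^TV+V^TU .
\end{equation}
The matrix $\Pi$ is a Pick matrix, as in \cite{youla1967}. For
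$G_2(0)<0$, set
\begin{equation}\label{eq:kappa}
\kappa=\max_{p,\,Y}\Bigl\{v^T\bigl(\beta\mu I-\alpha G_2(0)^{-1}\bigr)v
+v^TYb\ :\ v=S^{1/2}p,\ |p|=1,\ \Pi\geq\mu^{-1}V^TV\Bigr\}.
\end{equation}
When $\mu=\infty$, we require $\beta=0$ and read $\beta\mu$ and
$\mu^{-1}$ as zero. No plant appears in \eqref{eq:kappa}.

\begin{theorem}\label{th:class}
Let $G_2$ be SNI with $G_2(0)<0$, let $0<\mu\leq\infty$, and let $w$
be a weight, with $\beta=0$ if $\mu=\infty$. Then the maximum in
\eqref{eq:kappa} exists, and
\[
\sup_{G_1\in\cN_\mu}\lmax(S\Gamma)=\kappa .
\]
If $\kappa<1$, the loop is mean-square stable for every plant in
$\cN_\mu$ and every noise of level $(S,w)$. If $\kappa>1$, this fails
for some such noise and some lossless plant in $\cN_\mu$ with
$\lim_{s\to0}s^2G_1(s)>0$. Problem \eqref{eq:kappa} is convex in $Y$
for each $p$, and for $m=1$ one may take $p=1$.
\end{theorem}

\begin{proof}
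\emph{Step 1: the feasible set.} Write $\Pi=\Pi_1-\Pi_2$, where
$\Pi_1$ comes from the term $vc^T$ in \eqref{eq:pick} and is linear in
$Y$, while $\Pi_2$ is quadratic in $Y$. We have
$\Pi=\int_{-\infty}^0e^{\Lambda^Tt}(U^TV+V^TU)e^{\Lambda t}dt$. For
$\eta\in\mathbb R^q$, let $y(t)=Ye^{\Lambda t}\eta$, and let $f$ be
the Fourier transform of $\dot y\,1_{t\leq0}$. Using
$G_2y=G_2(0)y-Z\dot y$, causality and Parseval's theorem, we get
\begin{equation}\label{eq:Pi2}
\eta^T\Pi_2\eta=-2\int_{-\infty}^0\dot y^T(G_2y)\,dt
=-y(0)^TG_2(0)y(0)+\av{f^*Nf}\geq0 .
\end{equation}
Equality forces $f=0$, and hence $V\eta=0$. In particular,
$\operatorname{tr}\Pi_2$ is a positive definite quadratic form in $Y$.
Feasible points have $\operatorname{tr}\Pi\geq0$, so the feasible set
is compact. It contains $Y=0$, and so the maximum exists. By
\eqref{eq:Pi2}, $\eta^T(\Pi-\mu^{-1}V^TV)\eta$ is concave in $Y$ for
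each $\eta$, which proves convexity. The claim for $m=1$ follows from
the symmetry $(p,Y)\mapsto(-p,-Y)$.

\emph{Step 2: the upper bound.} Let $G_1\in\cN_\mu$ and $v=S^{1/2}p$
with $|p|=1$. By Theorem~\ref{th:main}, $\breve A$ is Hurwitz. Put
$Y=T[vc^T]$. Then \eqref{eq:Gamma} gives
\begin{equation}\label{eq:vGv}
v^T\Gamma v=\alpha v^TT(0)v+\beta v^THv+v^TYb .
\end{equation}
We check that $Y$ is feasible. Since $U=(I+G_2T)[vc^T]$ and
$G_1(I+G_2T)=T$, we have $G_1[U]=Y$. Thus $Y=C_1X$, where
$X\Lambda=A_1X+B_1U$. Inequality \eqref{eq:diss} yields
\[
\Lambda^TX^TPX+X^TPX\Lambda\leq U^TV+V^TU .
\]
As $-\Lambda$ is Hurwitz, it follows that $\Pi\geq X^TPX\geq0$. If
$\mu<\infty$, Lemma~\ref{lem:ni} also gives $V=C_1A_1X=B_1^TPX$ and
$B_1^TPB_1\leq\mu I$. Hence $V^TV\leq\mu X^TPX\leq\mu\Pi$.

To bound $T(0)$, consider the equilibrium of the noise-free loop when
the constant $v$ is added to the plant input. It has output $y=T(0)v$,
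input $u=v+G_2(0)y$, and a plant state $x$ with $A_1x+B_1u=0$. By
Lemma~\ref{lem:ni}, $y^Tu=x^TPx\geq0$. Therefore
\[
v^TT(0)v=v^Ty\leq2v^Ty+y^TG_2(0)y\leq-v^TG_2(0)^{-1}v .
\]
Since $\alpha,\beta\geq0$, \eqref{eq:vGv} now gives
$v^T\Gamma v\leq\kappa$. Maximizing over $p$ gives
$\lmax(S\Gamma)\leq\kappa$.

\emph{Step 3: a lossless interpolant.} Let $\mu<\infty$, and let
$(p,Y)$ attain the maximum. Factor $\Pi=X^TX$, where $X$ has full row
rank. The constraint in \eqref{eq:kappa} implies that $V=B^TX$ for
some $B$ with $B^TB\leq\mu I$. By \eqref{eq:pick}, the matrix
\[
X^T(X\Lambda-BU)=\Pi\Lambda-V^TU
\]
is skew-symmetric, and so it vanishes on $\ker X$. As $X^T$ is
injective, $X\Lambda-BU=AX$ for some $A$. Then $X^TAX$ is
skew-symmetric, and therefore so is $A$. Define
\[
G^\circ(s)=s^{-1}B^T(sI-A)^{-1}B ,
\]
taking $G^\circ=0$ if $\Pi=0$, in which case $Y=0$. The expansion
$(sI-A)^{-1}=\sum_iE_i/(s-j\omega_i)$, with orthogonal projections
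$E_i$, shows that $G^\circ$ is NI and lossless. It has high-frequency
gain $H^\circ=B^TB\leq\mu I$, and $G^\circ[U]=B^TX\Lambda^{-1}=Y$.

Let $T^\circ$ be the closed loop for $G^\circ$, which is stable by
Theorem~\ref{th:main}. From \eqref{eq:pick},
$vc^T=(I-G_2G^\circ)[U]$. Hence $T^\circ[vc^T]=G^\circ[U]=Y$.

\emph{Step 4: the lower bound.} For $0<\epsilon<1$, let
\[
G_\epsilon(s)=(1-\epsilon)\Bigl(G^\circ(s)
+\frac{\mu I-H^\circ}{s^2+\epsilon^{-2}}\Bigr)
+\frac{\epsilon\mu}{s^2}I .
\]
This is a lossless plant in $\cN_\mu$ with $H=\mu I$ and
$\lim_{s\to0}s^2G_\epsilon(s)>0$. Thus $R=I$, and its closed loop has
$T_\epsilon(0)=-G_2(0)^{-1}$. As $\epsilon\to0$, $G_\epsilon$ tends to
$G^\circ$ uniformly on compact subsets of $\re s>0$. In that half
plane, $I-G_2G^\circ$ has the inverse $I+G_2T^\circ$. Hence
$T_\epsilon$ and its derivatives converge to those of $T^\circ$ at the
eigenvalues of $\Lambda$, and $T_\epsilon[vc^T]\to Y$. By
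\eqref{eq:vGv}, $v^T\Gamma v\to\kappa$ along these plants.

It remains to treat $\mu=\infty$. Let $(p,Y)$ attain the maximum and
let $0<\theta<1$. Then
\[
\Pi(\theta Y)=\theta\,\Pi(Y)+\theta(1-\theta)\Pi_2(Y).
\]
Since $\ker\Pi_2\subset\ker V$, we have $\Pi_2\geq\delta V^TV$ for
some $\delta>0$. Thus $\theta Y$ is feasible for some finite $\mu$.
The objective does not depend on $\mu$, because $\beta=0$. Applying
the finite case and letting $\theta\to1$ gives the lower bound.

The claims about stability now follow from Theorem~\ref{th:weight}.
\end{proof}

Finally, we consider actuator fading, in which the $k$th controller
output is multiplied by $1+\sigma\dot\xi_k$. This is the noise
\begin{equation}\label{eq:fading}
F_k=\sigma e_ke_k^TG_2,\qquad k=1,\dots,m .
\end{equation}
Without noise, SNI and SSNI controllers with $G_2(0)<0$ both stabilize
every plant in $\cN_\infty$. Fading separates the two classes.

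\begin{theorem}\label{th:fading}
Let $G_2$ be SNI with $G_2(0)<0$, and consider the noise
\eqref{eq:fading}.
\begin{enumerate}
\item Let $0<\mu<\infty$. There is a $\sigma>0$ for which the loop is
mean-square stable for all $G_1\in\cN_\mu$ if and only if $G_2$ is
SSNI. In that case, $G_2^*G_2\leq(\alpha+\beta\omega^2)N$ for some
$\alpha,\beta>0$, and it suffices that
$\sigma^2(\alpha\|G_2(0)^{-1}\|+\beta\mu)<1$.
\item No $\sigma>0$ gives mean-square stability for all
$G_1\in\cN_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $G_2$ is SSNI, then $\alpha$ and $\beta$ exist because $G_2$ is
bounded and $(1+\omega^2)N\geq\delta I$. Since
$\sum_kF_k^*F_k=\sigma^2G_2^*G_2$, the noise has level
$(\sigma^2I,\alpha+\beta\omega^2)$. Theorem~\ref{th:class} with $q=0$
gives the stated sufficient condition.

For the other claims, fix $\sigma>0$ and a real unit vector $v$. Put
$g_2=v^TG_2v$ and $n=v^TNv$. Then $g_2$ is SNI, and $n$ is a bounded
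even rational function. We have $g_2(0)<0$, and $g_2(j\omega)$ is not
real for $\omega\neq0$. Also, $g_2(\infty)=g_2(0)-\av{n}<0$ by
\eqref{eq:area}. Hence $|g_2(j\omega)|\geq\delta>0$ for all $\omega$.

Take $G_1=g_1vv^T$, where $g_1$ is a scalar lossless plant of relative
degree two with high-frequency gain $H$. Then $T=\tau vv^T$ with
$\tau=g_1/(1-g_2g_1)$, and $vv^T$ is an eigenvector of $\cL$. Since
$\sum_kv^TF_kv=\sigma g_2$, its eigenvalue satisfies
\[
\sum_k\av{|v^TF_kv|^2|\tau|^2}\geq
\frac{\sigma^2\delta^2}{m}\av{|\tau|^2}.
\]
By Lemma~\ref{lem:ms}, it is enough to make $\av{|\tau|^2}$
arbitrarily large. Lemma~\ref{lem:sum}, applied to the scalar loop,
gives
\begin{equation}\label{eq:two}
\av{n|\tau|^2}=\tau(0),\qquad\av{\omega^2n|\tau|^2}=H .
\end{equation}

Suppose that $N(0)$ is singular, and choose $v$ in its kernel. Then
$n\leq\gamma\omega^2$ for some $\gamma$. By \eqref{eq:two} and the
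Cauchy--Schwarz inequality, $\tau(0)^2\leq\gamma H\av{|\tau|^2}$. For
$g_1=\epsilon/s^2$, we have $\tau(0)=-1/g_2(0)$ and $H=\epsilon$. Thus
$\av{|\tau|^2}\to\infty$ as $\epsilon\to0$.

Suppose instead that $\lim_{\omega\to\infty}\omega^2N(\omega)$ is
singular, and choose $v$ in its kernel. As $n$ is even and rational,
$\omega^4n\leq\gamma$ for some $\gamma$. The same argument gives
$H^2\leq\gamma\,\tau(0)\av{|\tau|^2}$. For $g_1=\mu/(s^2+\Omega^2)$,
we have $H=\mu$ and $0<\tau(0)\leq\mu/\Omega^2$. Thus
$\av{|\tau|^2}\to\infty$ as $\Omega\to\infty$. This proves
statement~1.

In every case $\omega^2n\leq\gamma$ for some $\gamma$, so
$H\leq\gamma\av{|\tau|^2}$. Taking $g_1=H/s^2$ with $H\to\infty$
proves statement 2.
\end{proof}

\begin{remark}\label{rem:identical}
For identical decentralized SSNI controllers $G_2=g_2I$ with
$g_2(0)<0$, the fading margin over $\cN_\mu$, $\mu<\infty$, can be
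found exactly. Let $\kappa_1$ be the value of \eqref{eq:kappa} for the
scalar controller $g_2$, with $S=1$ and $w=|g_2|^2/n$. In the
$m$-channel problem with $S=I$, an orthogonal change of coordinates
makes $v=e_1$. The matrix $\Pi-\mu^{-1}V^TV$ is a sum over the rows of
$Y$, and by \eqref{eq:Pi2} rows $2,\dots,m$ contribute negative
semidefinite terms. The first row is therefore feasible for the scalar
problem, with the same objective value. Hence $\sigma^2\kappa_1<1$
gives stability for all plants in $\cN_\mu$, however they couple the
channels. If $\sigma^2\kappa_1>1$, Theorems~\ref{th:weight}
and~\ref{th:class} give a destabilized plant of the form $g_1I$.
\end{remark}

\section{Illustrative Example}\label{sec:example}

Consider the controller $G_2(s)=\frac1{s+3}-1$ used in
\cite{mabrok2011}. It has $G_2(0)=-\frac23$ and
$N(\omega)=2/(\omega^2+9)$. White noise in the gain of its dynamic
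part corresponds to $F_1=\sigma/(s+3)$, which has level
$S=\sigma^2/2$. By Theorem~\ref{th:main}, the loop is mean-square
stable for every strictly proper NI plant when $\sigma^2<\frac43$. By
Theorem~\ref{th:weight}, this is the exact threshold for each lossless
plant with a pole at the origin. As a check, the plants $1/s^2$ and
$1/s^2+1/(s^2+1)$ give
\[
F_1T=\frac{\sigma}{s^3+3s^2+s+2}\qquad\text{and}\qquad
F_1T=\frac{\sigma(2s^2+1)}{s^5+3s^4+3s^3+7s^2+s+2},
\]
and both functions have squared $H_2$ norm $\frac34\sigma^2$.

For fading, $w=|G_2|^2/N=2+\omega^2/2$. A plant of relative degree two
with a pole at the origin then has $\Gamma=3+H/2$. The two plants
above therefore have the exact thresholds $\sigma^2=\frac27$ and
$\sigma^2=\frac14$. For the plant $1/(s(s+1))$ of \cite{mabrok2011},
the test guarantees stability for $\sigma^2<\frac27$. Its true
threshold is $\frac{28}9$, since the test does not use the damping of
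the plant.

To illustrate Theorem~\ref{th:class}, consider fading with
$G_2(s)=\frac3{s+1}+\frac5{s+3}-5$. Here $G_2(0)=-\frac13$,
$G_2(2)=-3$, and
\[
w=\frac{|G_2|^2}{N}
=\frac1{64}+\frac{25}{16}\omega^2
+\frac{135}{64}\,\frac{\omega^2}{\omega^2+4}.
\]
With $S=1$, $\Lambda=2$, $c=1$ and $b=\frac{135}{64}$, the constraint
in \eqref{eq:kappa} is $Y(1-3Y)\geq4Y^2/\mu$. Hence
\[
\kappa=\frac3{64}+\frac{25\mu}{16}+\frac{135\mu}{64(3\mu+4)} .
\]
For $\mu=1$, this equals $\frac{107}{56}$. Every plant in $\cN_1$ thus
tolerates $\sigma^2<\frac{56}{107}$, and some plant in $\cN_1$ is
destabilized by each $\sigma^2>\frac{56}{107}$. By
Remark~\ref{rem:identical}, the same number applies to any number of
copies of this controller acting on a multivariable plant in $\cN_1$.

\section{Conclusion}\label{sec:conclusion}

We have extended the stability theorem for a strictly proper NI plant
with poles at the origin and an SNI controller to loops with
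multiplicative white noise at the plant input. A noise of level $S$
enters the stability test as an increase of $S$ in the DC gain of the
controller. Against all noises of a given level, the test is exact for
each lossless plant and for the full plant class. For controllers with
$G_2(0)<0$ and the classes $\cN_\mu$, we have also found the exact
margin for weighted noise bounds and determined when a common fading
margin exists.

For one particular damped plant, or one prescribed multivariable
noise, the tests are in general only sufficient. Finding the exact
worst-case margin for a prescribed noise and a general multivariable
controller remains open.

\end{document}
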